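# Zero-Delay Private Release of Arbitrary Finite-Alphabet Sources: The Rate-Distortion Function Determines the High-Privacy Tradeoff up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted publisher receives a stream of finite-alphabet records and must publish an approximation of each record when it arrives. The published stream must be purely $\epsilon$-differentially private, and utility is the expected Hamming distortion, maximized over a convex set of source distributions. The records may be arbitrarily dependent. For $\epsilon\le 1/4$, we show that the optimal distortion is the solution of $R(D)=\epsilon D$, where $R$ is the rate-distortion function of the source set, up to a factor $1+\gamma$ in distortion and a factor $O_\gamma(\log(1/\epsilon))$ in $\epsilon$. Neither factor depends on the source set, the alphabet or the length of the stream. At a fixed distortion and a small rate $R$, a budget of order $R\log(1/R)$ therefore suffices, whereas sequential local mechanisms need order $\sqrt R$. For stationary ergodic sources the upper bound is attained asymptotically with no knowledge of the source. The mechanisms are not claimed to be computationally efficient.

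## I. Introduction

Differential privacy (DP) [2] limits the influence of one record on a published output, whatever the distribution of the data. Knowledge of that distribution can nevertheless improve accuracy. Kalantari, Sankar and Sarwate [1] model this knowledge as a *source set* of possible distributions. They study the least DP leakage compatible with a given Hamming distortion, and compare it with the least mutual information (MI) leakage, which is a rate-distortion function.

Their mechanisms randomize each record separately, so a record can be published the moment it arrives. Such mechanisms use only the marginal distribution of a record. For meter readings, location traces or text, most of what the publisher knows concerns the dependence between records. A slowly switching binary Markov chain, for example, has uniform marginals, so a single-record analysis finds nothing to exploit.

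A publisher who waits for the whole dataset can exploit dependence through one use of the exponential mechanism. A publisher who cannot wait must keep consulting old records, and under the usual composition rules each consultation spends more of their privacy budget. We ask what accuracy is possible with no delay, for an arbitrary source set.

### A. Our Contributions

Let $R(D)$ be the least per-record MI leakage at distortion $D$, with no restriction on delay. At high privacy, the zero-delay DP leakage is approximately $R(D)/D$, the slope of the chord from the origin to the rate-distortion curve.

1. Every zero-delay $\epsilon$-DP mechanism with $\epsilon<1$ and distortion $D$ satisfies $R(D)\le \epsilon D/(1-\sqrt\epsilon)^2$ (Theorem 1).

2. For $\epsilon,\gamma\in(0,1]$ and every $D$, some zero-delay $\epsilon$-DP mechanism has distortion at most
$$(1+\gamma)D+O\!\left(\gamma^{-5}\,\frac{\log(e/\epsilon)}{\epsilon}\right)R(D).$$
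The implied constant is absolute (Theorem 2). This is the main technical result.

3. A version of this bound holds for every individual input sequence (Theorem 3). Hence one sequence of mechanisms attains it asymptotically for all stationary ergodic sources on a given alphabet (Corollary 2).

We do not know whether the logarithmic factor is necessary.

### B. Related Work

The robust formulation comes from [3], [1]. Mir [6] observed that the optimal rate-distortion channel is differentially private. Wang, Ying and Zhang [7] bound the optimal DP leakage of a whole database, with a gap equal to the largest log-ratio of the prior on neighboring databases. That gap can be infinite. Boedihardjo, Strohmer and Vershynin [8] describe worst-case accuracy on connected metric spaces through packing numbers. None of [6]–[8] imposes a delay constraint.

Our privacy model is event-level privacy under continual observation [4], [5]. The closest algorithmic work concerns private prediction from experts [9], [10]. For $k$ experts, $n$ rounds and best loss $L$, Asi, Feldman, Koren and Talwar [9] obtain loss $O(L\log k+(\log^2k+\log n\log k)/\epsilon)$ under pure DP. They protect entire loss vectors, which is a stronger requirement than ours. A source of positive rate corresponds to $\log k=\Theta(n)$, where that bound is vacuous. Even an extra factor of $\log n$ would make a per-record bound vacuous on long streams.

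Our proofs use several known ideas.

- Each round is an exponential mechanism [11], chosen by the rate-distortion optimality conditions [12].
- Records are retired individually, as in Kaplan, Mansour and Stemmer [13] and Feldman and Zrnic [14]. Those works give approximate or Rényi DP.
- Zou [15] obtains pure DP for query release by perturbing the input with Laplace noise and analyzing a whole transcript of exponential mechanisms. Our rare dummy records play a similar role.
- Revealing information while controlling the fluctuations of a posterior is in the spirit of stochastic localization [17].
- We also use one-bit hashing [18], an inequality familiar from the Prod algorithm [16], and group privacy as a bound on MI [19].

## II. Preliminaries and Problem Setup

Logarithms are natural. Let $\mathcal X=\{1,\dots,M\}$. The data are $X=(X_1,\dots,X_n)\in\mathcal X^n$, and $x_{1:t}$ denotes a prefix of $x$. A mechanism is a conditional distribution $Q(\hat x|x)$ from $\mathcal X^n$ to $\mathcal X^n$.

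### A. Source sets and distortion

A *source set* $\mathcal P$ is a nonempty closed convex set of distributions on $\mathcal X^n$. No independence or stationarity is assumed. Let $d(x,y)$ be the number of positions at which $x$ and $y$ differ.

**Definition 1.** A mechanism is *$(\mathcal P,D)$-valid* if $\mathbb E\,d(X,\hat X)\le nD$ for every $P\in\mathcal P$.

Passing to the closed convex hull does not affect validity. For a nonconvex set, our results therefore apply with all quantities computed on the hull.

### B. Zero-delay differential privacy

**Definition 2.** A mechanism is *$\epsilon$-DP* if $Q(\hat x|x)\le e^{\epsilon}Q(\hat x|x')$ for all $\hat x$ whenever $d(x,x')=1$. It is *zero-delay* if, for each $t$, the law of $\hat X_{1:t}$ depends only on $x_{1:t}$. It is *predictive* if that law depends only on $x_{1:t-1}$.

Privacy is required on all inputs, including those of probability zero. The publisher may keep past records.

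**Definition 3.** Consider the pairs $(\epsilon,D)$ for which a zero-delay, $\epsilon$-DP, $(\mathcal P,D)$-valid mechanism exists. Write $D^*(\mathcal P,\epsilon)$ for the least such $D$, and $\epsilon^*(\mathcal P,D)$ for the infimum of such $\epsilon$.

### C. Information theoretic leakage

The per-record version of the MI leakage in [1] is
$$R(\mathcal P,D)=\min_{T\ (\mathcal P,D)\text{-valid}}\ \max_{P\in\mathcal P}\ \frac1n I(P;T).$$
The channel $T$ need not be private or zero-delay. For a single source, this is the $n$-th order rate-distortion function. The line of slope $s>0$ through the origin meets this curve at
$$D_{\rm ch}(\mathcal P,s)=\inf\{D\ge0: R(\mathcal P,D)\le sD\}.$$

We use two standard inequalities. The first is
$$\mathrm{KL}(P\|P')\ge\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2. \tag{1}$$
The second follows from the Donsker–Varadhan formula. For finitely valued random variables $W,V$,
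$$\mathbb E\,e^{g(W,v)}\le1\ \text{ for every possible value }v\text{ of }V\quad\Longrightarrow\quad \mathbb E\,g(W,V)\le I(W;V). \tag{2}$$

## III. Main Results

**Theorem 1.** *Let $0<\epsilon<1$. If a zero-delay $\epsilon$-DP mechanism is $(\mathcal P,D)$-valid, then*
$$R(\mathcal P,D)\le\frac{\epsilon}{(1-\sqrt\epsilon)^2}\,D .$$

Thus a zero-delay mechanism can reveal only about $\epsilon$ nats for each error that it makes. The next theorem shows that this exchange rate is nearly attainable for every source set. Put $K=10^{10}$, a constant we have not optimized, and
$$\kappa=\kappa(\epsilon,\gamma)=K\gamma^{-5}\,\frac{\log(e/\epsilon)}{\epsilon}.$$

**Theorem 2.** *Let $\epsilon,\gamma\in(0,1]$. For every $n$, $M$, $\mathcal P$ and $D\ge0$,*
$$D^*(\mathcal P,\epsilon)\le(1+\gamma)D+\kappa\,R(\mathcal P,D).$$
*The bound is met by a predictive mechanism.*

Together, the two theorems give the characterization.

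**Corollary 1.** *For $0<\epsilon<1$ and $0<\gamma\le1$,*
$$D_{\rm ch}\!\left(\mathcal P,\frac{\epsilon}{(1-\sqrt\epsilon)^2}\right)\le D^*(\mathcal P,\epsilon)\le(1+2\gamma)\,D_{\rm ch}\!\left(\mathcal P,\frac{\gamma^6\epsilon}{K\log(e/\epsilon)}\right).$$
*In terms of leakage, let $D>0$ and $r=R(\mathcal P,D)/D$. If $r'=K\gamma^{-6}r$ lies in $(0,1]$, then*
$$\epsilon^*(\mathcal P,D)\ge\frac{r}{(1+\sqrt r)^2},\qquad \epsilon^*\big(\mathcal P,(1+2\gamma)D\big)\le r'\log\frac e{r'} .$$

**Remark 1.** Suppose instead that each record is sent once through a local $\epsilon$-DP channel, which may depend on earlier messages. Two rows of such a channel have divergence at most $\epsilon^2/2$ [21]. By the chain rule, any valid reconstruction from the messages satisfies $R(\mathcal P,D)\le\epsilon^2/2$. At fixed $D$ and $\gamma$, Corollary 1 is thus a nearly quadratic improvement for every source set of small positive rate.

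The publisher's knowledge can also be given as weights on candidate sequences, with no probabilistic assumption on the data.

**Theorem 3.** *Let $\epsilon,\gamma\in(0,1]$, and let $\mu$ be a distribution on $\mathcal X^n$. There is a predictive $\epsilon$-DP mechanism such that, for every input $x$,*
$$\mathbb E\,d(x,\hat X)\le\min_{c\in\mathcal X^n}\Big\{(1+\gamma)\,d(x,c)+\kappa\log\frac1{\mu(c)}\Big\}.$$

For a stationary source, let $R_\infty(D)$ be its rate-distortion function. It is both the limit and the infimum of the $n$-th order functions [20, Sec. 9.8]. Theorem 1 therefore holds with $R_\infty$ for every $n$, even when the mechanism is designed for that source.

**Corollary 2.** *Fix $\mathcal X$ and $\epsilon,\gamma\in(0,1]$. There are predictive $\epsilon$-DP mechanisms, one for each $n$, such that for every stationary ergodic source on $\mathcal X$,*
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\,d(X,\hat X)\le\inf_{D\ge0}\{(1+\gamma)D+\kappa R_\infty(D)\}.$$

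All proofs are in Section V.

## IV. Illustration of Results

Let $h$ be the binary entropy function. In the first two examples $\epsilon\le1/4$, so Theorem 1 gives $R(\mathcal P,D^*)\le4\epsilon D^*$.

**Example 1 (three different tradeoffs).** Let $X$ be uniform on a binary code with $e^{\rho n}$ words and minimum distance at least $n/4$. Such codes exist for $\rho\le0.1$ and large $n$, by the Gilbert–Varshamov bound.

From a release with distortion $D$, nearest-codeword decoding fails with probability at most $8D$. Fano's inequality gives $R(\mathcal P,D)\ge\rho/4$ for $D\le1/16$ and $n\ge(4\log2)/\rho$. Also $R(\mathcal P,0)=\rho$. For $8\rho<\epsilon<\sqrt{\rho/2}$ we obtain the following.

| Publisher | Optimal distortion |
|---|---|
| Sequential local | at least $1/16$ |
| Trusted, zero delay | between $\rho/(16\epsilon)$ and $K\rho\log(e/\epsilon)/\epsilon$ |
| Trusted, unlimited delay | at most $e^{-(\epsilon/8-\rho)n}$ |

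The last row follows by choosing a codeword $c$ with probability proportional to $e^{-\epsilon d(x,c)/2}$. At $\epsilon=\rho^{3/4}$ with $\rho$ small, the three distortions are a constant, $\rho^{1/4}$ up to a logarithm, and exponentially small in $n$.

**Example 2 (a Markov source).** Consider the stationary binary symmetric Markov chain with switching probability $q$. Its marginal is uniform, so the best single-record mechanism has distortion $1/(1+e^\epsilon)$ [1].

Split the chain into $m$ interleaved subsequences. Each is a Markov chain with switching probability $q_m=(1-(1-2q)^m)/2$. The subsequence with the least distortion shows that
$$R_\infty(D)\ge\frac{h(q_m)-h(D)}m\qquad(D\le1/2).$$
With $m=\lfloor q^{-1/2}\rfloor$ and $D\le q^{3/4}$, the right side is $(\frac12-o(1))\,q\log(1/q)$ as $q\to0$. Also $R_\infty(0)=h(q)$. Letting $n\to\infty$ and then $q\to0$, at fixed $\epsilon$, we get
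$$\frac{1-o(1)}{8\epsilon}\le\frac{D^*}{q\log(1/q)}\le(K+o(1))\,\frac{\log(e/\epsilon)}{\epsilon}.$$

**Example 3 (slack in the distortion is necessary).** For independent uniform bits, $\epsilon^*=\log\frac{1-D}D$ for $D\le1/2$ [7], and randomized response attains this value with no delay. At $D=\frac12-\delta$ with $\delta\to0$, we have $\epsilon^*\sim4\delta$ but $r\sim4\delta^2$. So no bound of the form $\epsilon^*(\mathcal P,D)=O(r\log(1/r))$ can hold without enlarging $D$.

## V. Proofs

### A. Proof of Theorem 1

Let $Q$ be the mechanism and fix $P\in\mathcal P$. Write $I=I(X;\hat X)$ and $l_t=\Pr(X_t\ne\hat X_t)$. Let $\phi_t(\hat X_{1:t-1})$ be a most likely value of $X_t$ given $\hat X_{1:t-1}$, and let $m_t$ be its error probability. Define $\phi_t$ arbitrarily on impossible prefixes, and put $\phi(y)=(\phi_t(y_{1:t-1}))_{t\le n}$.

We first feed the mechanism these predictions in place of the data. Let $\nu(y)=Q(y|\phi(y))$. Since $Q$ is zero-delay and $\phi_t$ depends only on $y_{1:t-1}$, summing successively over $y_n,\dots,y_1$ shows that $\nu$ is a probability distribution. Group privacy then gives
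$$I\le\mathbb E\log\frac{Q(\hat X|X)}{\nu(\hat X)}\le\epsilon\,\mathbb E\,d\big(X,\phi(\hat X)\big)=\epsilon\sum_t m_t. \tag{3}$$

Next let $I_t=I(X_t;\hat X_t|\hat X_{1:t-1})$, so that $\sum_tI_t\le I$. This is the divergence from the true law to the law in which $X_t$ and $\hat X_t$ are conditionally independent given $\hat X_{1:t-1}$. Under the latter, the event $X_t\ne\hat X_t$ has probability at least $m_t$. Data processing and (1) give $\sqrt{m_t}\le\sqrt{l_t}+\sqrt{I_t}$.

By Minkowski's inequality and (3),
$$\sqrt I\le\sqrt\epsilon\,\big(\sqrt{nD}+\sqrt I\big).$$
Hence $I\le\epsilon nD/(1-\sqrt\epsilon)^2$ for every $P\in\mathcal P$. Take $T=Q$ in the definition of $R(\mathcal P,D)$. ∎

### B. A mechanism for a known source

The upper bounds rest on the following statement, which is proved in Sections V-B to V-E.

**Proposition 1.** *For every distribution $P$ on $\mathcal X^n$ and all $\epsilon,\gamma\in(0,1]$, there is a predictive $\epsilon$-DP mechanism with the following property. For every $C\in\mathcal X^n$ jointly distributed with $X\sim P$,*
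$$\mathbb E\,d(X,\hat X)\le(1+\gamma)\,\mathbb E\,d(X,C)+\kappa\,I(X;C).$$

The mechanism keeps a public estimate of a one-bit hash of each past record. In each round it revises all these estimates through an optimal rate-distortion channel. It freezes an estimate once the sum of its squared movements is large. With small probability, a record is secretly replaced by a dummy, and this makes the privacy guarantee pure.

Set
$$\alpha=\frac{\gamma^2}{10^4},\qquad \eta=\frac{\alpha\epsilon}{3\log(e/\epsilon)},\qquad p=\alpha^3\eta^2,\qquad\lambda=(1-p)\eta .$$
Note that $\eta/2\le\lambda\le\eta\le1/20$.

For each $s$, draw a uniformly random function $\sigma_s:\mathcal X\to\{\pm1\}$. Also draw a secret $\omega_s$, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. All draws are independent. Put $b_s=\sigma_s(X_s)$ and
$$(\theta_s,G_s)=\begin{cases}(\eta b_s,\ 0),&\omega_s=0,\\ (\omega_s/5,\ 1/16),&\omega_s=\pm1.\end{cases}$$
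Write $W=(X,\omega)$.

The estimates after round $t$ form a vector $Y(t)\in[-1,1]^t$. The public histories are
$$Z_t=(\sigma_1,Y(1),\dots,\sigma_t,Y(t)),\qquad Z_t^-=(Z_{t-1},\sigma_t).$$
Conditional probabilities are computed under $X\sim P$. Round $t$ has four steps.

1. Publish as $\hat X_t$ a most likely value of $X_t$ given $Z_{t-1}$.

2. Reveal $\sigma_t$, and initialize the new estimate by $Y_t(t-1)=\mathbb E[b_t|Z_t^-]$.

3. Write $\Delta_s(\tau)=Y_s(\tau)-Y_s(\tau-1)$. Call $s\le t$ *frozen* if $\sum_{\tau=s}^{t-1}\Delta_s(\tau)^2\ge1/\alpha$. Let $\mathcal Y_t$ be the set of $y\in[-1,1]^t$ with $y_s=Y_s(t-1)$ for all frozen $s$. For $y\in\mathcal Y_t$, define
$$f_t(W,y)=\sum_{s\le t}\Big[\theta_sy_s-\frac\lambda2y_s^2-G_s\big(y_s-Y_s(t-1)\big)^2\Big].$$

4. Let $q_t$ maximize
$$\mathbb E\Big[\log\sum_yq(y)e^{f_t(W,y)}\ \Big|\ Z_t^-\Big]$$
over finitely supported distributions $q$ on $\mathcal Y_t$. Draw $Y(t)=y$ with probability proportional to $q_t(y)e^{f_t(W,y)}$.

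The maximum exists because the vectors $(e^{f_t(w,y)})_w$ form a compact set of positive vectors in finite dimension, whose convex hull is compact. Fix one maximizer for each history, so that $q_t$ is a function of $Z_t^-$ alone.

There are finitely many possible histories, and each has positive probability under every value of $W$. The mechanism is therefore defined on all inputs. It is predictive because $Z_{t-1}$ uses only the first $t-1$ records.

Each squared movement is at most $4$, so on every history
$$S_s:=\sum_{t=s}^n\Delta_s(t)^2\le\frac1\alpha+4. \tag{4}$$

The distortion analysis uses the choice of $q_t$ only through the next lemma.

**Lemma 1.** *For every $t$, every history $Z_t$ and every $y\in\mathcal Y_t$,*
$$\mathbb E\big[e^{f_t(W,y)-f_t(W,Y(t))}\,\big|\,Z_t\big]\le1.$$

*Proof.* Let $\Phi(w)=\sum_yq_t(y)e^{f_t(w,y)}$. Differentiating the objective in the direction of a point mass at $y$ gives
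$$\mathbb E\big[e^{f_t(W,y)}/\Phi(W)\,\big|\,Z_t^-\big]\le1. \tag{5}$$
The $q_t$-average of the left side is $1$, so equality holds on the support of $q_t$. By Bayes' rule, the law of $W$ given $Z_t$ thus has density $e^{f_t(w,Y(t))}/\Phi(w)$ with respect to its law given $Z_t^-$. Substituting this density turns the claim into (5). ∎

### C. Privacy

Fix an index $s$, all the hashes, all $(x_j,\omega_j)$ with $j\ne s$, and a possible realization of $Y(1),\dots,Y(n)$. Let $\ell(\theta,G)$ be the probability of that realization when $(\theta_s,G_s)=(\theta,G)$. For a value $x_s$, put
$$\theta_0=\eta\sigma_s(x_s),\qquad\ell_0=\ell(\theta_0,0),\qquad\ell_\pm=\ell(\pm1/5,\,1/16).$$

Let $\mathbb E_t$ denote expectation over the draw $y$ in round $t$, given the fixed earlier history and the parameters $(\theta_0,0)$. Write $\delta=y_s-Y_s(t-1)\in[-2,2]$, and define
$$\xi=\sum_{t=s}^n\big(\Delta_s(t)-\mathbb E_t\delta\big).$$

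**Lemma 2.** *For every real $a$,*
$$\ell(\theta_0+a,0)\le\ell_0e^{a\xi}. \tag{6}$$
*For $|a|\le1/4$,*
$$\ell(\theta_0+a,1/16)\ge\ell_0e^{a\xi-S_s/16}. \tag{7}$$

*Proof.* The distributions $q_t$ are determined by the fixed history. Therefore
$$\frac{\ell(\theta_0+a,G)}{\ell_0}=\prod_{t=s}^n\frac{e^{a\Delta_s(t)-G\Delta_s(t)^2}}{\mathbb E_t\,e^{a\delta-G\delta^2}}.$$
For $G=0$, Jensen's inequality gives (6). For $G=1/16\ge a^2$, apply $e^{z-z^2}\le1+z$, valid for $|z|\le1/2$, to $z=a\delta$. Each denominator is then at most $1+a\mathbb E_t\delta\le e^{a\mathbb E_t\delta}$, which gives (7). ∎

The quantity $\xi$ has no bound independent of $n$. However, when $|\xi|$ is large, (7) says that a dummy explains the transcript much better than the true record does. The value of the record then hardly matters.

**Lemma 3.** *The whole history $Z_n$, and hence $\hat X$, is $\epsilon$-DP.*

*Proof.* Averaged over $\omega_s$, the probability of the realization is $(1-p)\ell_0+\ell_*$. Here $\ell_*=\frac p2(\ell_++\ell_-)$ does not depend on $x_s$.

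The two numbers $\pm1/5-\theta_0$ have opposite signs and absolute values in $[1/8,1/4]$. By (4) and (7), $\ell_*\ge\ell_0z$, where
$$z=e^{|\xi|/8-\Lambda},\qquad\Lambda=\log\frac2p+\frac{1/\alpha+4}{16}.$$

Changing $x_s$ changes $\theta_0$ by at most $2\eta$. By (6), the new value $\ell_0'$ satisfies
$$\ell_0'\le\ell_0e^{2\eta|\xi|}=\ell_0e^{16\eta\Lambda}z^{16\eta}\le e^{16\eta\Lambda}(\ell_0+16\eta\,\ell_*).$$
We used $z^c\le1+cz$ for $0\le c\le1$. Consequently
$$(1-p)\ell_0'+\ell_*\le e^{16\eta(\Lambda+1)}\big[(1-p)\ell_0+\ell_*\big].$$

Let $\beta=\log(e/\epsilon)\ge1$. Since $\log(1/\eta)\le\log(3/\alpha)+2\beta$ and $\alpha\le10^{-4}$,
$$16\eta(\Lambda+1)\le\eta\Big(\frac1\alpha+80\log\frac1\alpha+67+64\beta\Big)\le\frac{3\eta\beta}\alpha=\epsilon .$$
Finally, average over the other $\omega_j$ and multiply by the probability of the hashes. ∎

### D. The dummies remain hidden

Fix $C$ as in Proposition 1, and take all coins of the mechanism to be independent of $(X,C)$. We show that little is learned about $\omega_s$ unless the estimate of record $s$ moves. This will prevent an error term proportional to $n$.

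**Lemma 4.** *Suppose that, for each $b=\pm1$, the function $\varphi(\omega,b)$ has mean zero under the law of $\omega_s$ and satisfies $|\varphi(\pm1,b)|\le c$. Then*
$$\mathbb E\big(\mathbb E[\varphi(\omega_s,b_s)\,|\,Z_n,C]\big)^2\le\frac{pc^2}2\,\mathbb ES_s .$$

*Proof.* Condition on $X$, $C$, all hashes and all $\omega_j$ with $j\ne s$. Let $P_0,P_+,P_-$ be the laws of $(Y(1),\dots,Y(n))$ for $\omega_s=0,1,-1$. Let $\bar P=(1-p)P_0+\frac p2(P_++P_-)$.

Under $P_0$, the variable $\xi$ is a sum of martingale differences. So (7) gives
$$\mathrm{KL}(P_0\|P_\pm)\le\mathbb E_{P_0}S_s/16.$$

By the mean-zero assumption, the posterior mean of $\varphi$ is
$$\psi=\frac p2\sum_\pm\varphi(\pm1,b_s)\,\frac{P_\pm-P_0}{\bar P}.$$
Since $\bar P\ge\frac p2(P_0+P_\pm)$, inequality (1) yields
$$\mathbb E_{\bar P}\psi^2\le pc^2\sum_\pm\sum_y\frac{(P_\pm(y)-P_0(y))^2}{P_\pm(y)+P_0(y)}\le2pc^2\sum_\pm\mathrm{KL}(P_0\|P_\pm)\le\frac{pc^2}4\,\mathbb E_{P_0}S_s .$$
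Also $\mathbb E_{P_0}S_s\le2\mathbb E_{\bar P}S_s$. Average over the conditioning. By Jensen's inequality, conditioning only on $(Z_n,C)$ cannot increase the second moment. ∎

### E. Distortion

Put
$$L=\mathbb E\,d(X,C),\qquad I_0=I(X;C),\qquad J=\frac{I_0}{\alpha\lambda}.$$

We compare the public estimates with those of an observer who also knows $C$. Let $V_s=\theta_s/\lambda$, whose average over $\omega_s$ is $b_s$. For $s\le t\le n$, define
$$U_s(t)=\mathbb E[V_s|Z_t,C],\qquad\Gamma_s(t)=\mathbb E[G_s|Z_t,C].$$
Also define
$$U_s(s-1)=\mathbb E[V_s|Z_s^-,C]=\mathbb E[b_s|Z_s^-,C],\qquad u_s=\mathbb E[b_s|Z_n,C].$$

For the analysis only, append a round $n+1$ with the same freezing rule. Set $Y_s(n+1)=Y_s(n)$ if $s$ is frozen, and $Y_s(n+1)=u_s$ otherwise. Set $U_s(n+1)=U_s(n)$. The sum $\bar S_s=S_s+\Delta_s(n+1)^2$ still obeys (4), so $\bar S_s\le2/\alpha$.

Let $e_s(t)=U_s(t)-Y_s(t)$. We will bound four quantities:
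$$N=\sum_s\mathbb E\bar S_s,\qquad F=\sum_s\mathbb E\,e_s(s-1)^2,\qquad A=\sum_s\mathbb E\,e_s(s)^2,$$
$$B=\sum_s\sum_{t=s}^n\mathbb E\big(e_s(t+1)-e_s(t)\big)^2 .$$
Here $N$ is the total movement. The quantity $F$ measures how much knowing $C$ changes the forecasts.

**Claim 1.** *With $\Gamma_s^*=\max_{s\le t\le n}\Gamma_s(t)$,*
$$\sum_s\mathbb E\big(U_s(n)-u_s\big)^2\le\frac{\alpha N}2,\qquad\sum_s\mathbb E[\Gamma_s^*\bar S_s]\le2\alpha\lambda N. \tag{8}$$

*Proof.* Apply Lemma 4 to $V_s-b_s$, with $c=1/(4\lambda)$. The first sum is at most $pN/(32\lambda^2)\le\alpha N/2$.

Next apply Lemma 4 to $G_s-p/16$, with $c=1/16$. This gives $\operatorname{Var}\Gamma_s(n)\le p\,\mathbb ES_s/512$. We have $p/16\le\alpha\lambda/2$, and $(z-\alpha\lambda/2)_+\le z_+^2/(2\alpha\lambda)$ for all real $z$. Doob's $L^2$ inequality for the martingale $\Gamma_s(t)-p/16$ therefore gives
$$\mathbb E(\Gamma_s^*-\alpha\lambda)_+\le\frac{4\operatorname{Var}\Gamma_s(n)}{2\alpha\lambda}\le\frac{p\,\mathbb ES_s}{256\,\alpha\lambda}.$$
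Using $\bar S_s\le2/\alpha$ and $p\le4\alpha^3\lambda^2$, we obtain
$$\mathbb E[\Gamma_s^*\bar S_s]\le\alpha\lambda\,\mathbb E\bar S_s+\frac2\alpha\,\mathbb E(\Gamma_s^*-\alpha\lambda)_+\le2\alpha\lambda\,\mathbb E\bar S_s .\qquad∎$$

The next claim says that moving toward the informed estimates requires information about $C$.

**Claim 2.**
$$2\sum_{t=1}^n\sum_{s\le t}\mathbb E\big[e_s(t)\Delta_s(t+1)\big]\le2J+13\alpha N .$$

*Proof.* Fix $t$ and condition on $Z_t$. For $v\in\mathbb R^t$ with $Y(t)+v\in\mathcal Y_t$, let
$$\begin{aligned}g(W,v)&=f_t(W,Y(t)+v)-f_t(W,Y(t))\\&=\sum_{s\le t}\Big[\lambda\big(V_s-Y_s(t)\big)v_s-\frac\lambda2v_s^2-G_s\big(v_s^2+2v_s\Delta_s(t)\big)\Big].\end{aligned}$$
For fixed $v$, let $\bar g(C,v)=\mathbb E[g(W,v)|Z_t,C]$. This is the same expression with $U_s(t),\Gamma_s(t)$ in place of $V_s,G_s$. Lemma 1 and Jensen's inequality give
$$\mathbb E\big[e^{\bar g(C,v)}\big|Z_t\big]\le\mathbb E\big[e^{g(W,v)}\big|Z_t\big]\le1 .$$

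Now take the random vector $v=(\alpha\Delta_s(t+1))_{s\le t}$. It satisfies $Y(t)+v\in\mathcal Y_t$, since the cube is convex and frozen coordinates stay frozen.

For $t<n$, this vector is a function of $Z_{t+1}$, so (2) gives
$$\mathbb E\,\bar g(C,v)\le I(C;Z_{t+1}|Z_t).$$
For $t=n$, it is a function of $(Z_n,C)$, so (2) gives
$$\mathbb E\,\bar g(C,v)=\mathbb E\,g(W,v)\le I(C;W|Z_n).$$
These information terms sum to at most $I(C;W,Z_n)$. That equals $I_0$, because $C$ and $(\omega,Z_n)$ are independent given $X$.

For each $s$,
$$\sum_{t=s}^n\Big(\alpha^2\Delta_s(t+1)^2+2\alpha\,|\Delta_s(t+1)\Delta_s(t)|\Big)\le3\alpha\bar S_s .$$
Summing the bounds on $\bar g$ over $t$ and using (8), we get
$$\alpha\lambda\sum_{t}\sum_{s\le t}\mathbb E\big[e_s(t)\Delta_s(t+1)\big]\le I_0+\tfrac12\alpha^2\lambda N+6\alpha^2\lambda N .$$
Multiply by $2/(\alpha\lambda)$. ∎

**Claim 3.** $A+B\le2J+22\alpha N$.

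*Proof.* For $t\ge s$, the variable $e_s(t)$ is a function of $(Z_t,C)$. It is therefore orthogonal to $U_s(t+1)-U_s(t)$, and
$$\mathbb E\,e_s(t+1)^2=\mathbb E\,e_s(t)^2-2\,\mathbb E\big[e_s(t)\Delta_s(t+1)\big]+\mathbb E\big(e_s(t+1)-e_s(t)\big)^2 .$$
Sum over $s\le t\le n$ and apply Claim 2:
$$A+B\le2J+13\alpha N+\sum_s\mathbb E\,e_s(n+1)^2 .$$

Write $e_s(n+1)=(U_s(n)-u_s)+(u_s-Y_s(n+1))$. The second term has absolute value at most $2$. It vanishes unless $S_s\ge1/\alpha$, an event of probability at most $\alpha\,\mathbb ES_s$. By (8), the last sum is at most $\alpha N+8\alpha N$. ∎

**Claim 4.** $F\le2A+4I_0$.

*Proof.* Let $\|\cdot\|$ be the $L^2$ norm. The variable $Y_s(s-1)$ is the conditional expectation of $U_s(s-1)$ given $Z_s^-$, so it is the best approximation by a function of $Z_s^-$. Hence
$$\begin{aligned}\|e_s(s-1)\|&\le\big\|U_s(s-1)-\mathbb E[Y_s(s)|Z_s^-]\big\|\\&\le\big\|\mathbb E[e_s(s)|Z_s^-,C]\big\|+\big\|\mathbb E[Y_s(s)|Z_s^-,C]-\mathbb E[Y_s(s)|Z_s^-]\big\|\\&\le\|e_s(s)\|+\sqrt{2\,I(C;Y(s)|Z_s^-)} .\end{aligned}$$
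The last step uses Pinsker's inequality and $|Y_s(s)|\le1$. Square and sum over $s$. The information terms total at most $I(C;Z_n)\le I_0$. ∎

**Claim 5.** $F\le5J+600\alpha L$.

*Proof.* We first bound $N$. Let
$$\Upsilon=\sum_s\sum_{t=s}^n\mathbb E\big(U_s(t)-U_s(t-1)\big)^2=\sum_s\mathbb E\big(U_s(n)-U_s(s-1)\big)^2,$$
where the equality is orthogonality of martingale increments. Since $\sigma_s(C_s)$ is a function of $(Z_s^-,C)$,
$$\mathbb E\big(u_s-U_s(s-1)\big)^2\le\mathbb E\big(b_s-U_s(s-1)\big)^2\le\mathbb E\big(b_s-\sigma_s(C_s)\big)^2=2\Pr(X_s\ne C_s).$$
Together with (8), this gives $\Upsilon\le4L+\alpha N$.

Each movement can be written as
$$\Delta_s(t)=\big(U_s(t)-U_s(t-1)\big)-\big(e_s(t)-e_s(t-1)\big).$$
For $t>s$, bound its square by twice the sum of the two squares. For $t=s$, separate $e_s(s)$ from $e_s(s-1)$ and use three times the sum of the three squares. With Claims 3 and 4, this yields
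$$\begin{aligned}N&\le2B+3A+3F+3\Upsilon\\&\le9(A+B)+12I_0+12L+3\alpha N\\&\le18J+12I_0+12L+201\alpha N .\end{aligned}$$
Since $12I_0\le J$ and $\alpha\le10^{-4}$, it follows that $N\le20J+13L$.

Claims 3 and 4 now give
$$F\le4J+44\alpha(20J+13L)+4I_0\le5J+600\alpha L.\qquad∎$$

*Proof of Proposition 1.* Let $\pi_s$ and $\pi_s^C$ be the laws of $X_s$ given $Z_{s-1}$ and given $(Z_{s-1},C)$, respectively. The hash $\sigma_s$ is independent of $(X,C,Z_{s-1})$. Therefore
$$e_s(s-1)=\sum_{x\in\mathcal X}\sigma_s(x)\big(\pi_s^C(x)-\pi_s(x)\big),\qquad F=\sum_s\mathbb E\,\|\pi_s^C-\pi_s\|_2^2 .$$

Since $\hat X_s$ maximizes $\pi_s$,
$$\pi_s^C(C_s)-\pi_s^C(\hat X_s)\le\sqrt2\,\|\pi_s^C-\pi_s\|_2\,\mathbf 1\{C_s\ne\hat X_s\}.$$
Let $\hat L=\mathbb E\,d(X,\hat X)$. The expectations of the left sides sum to $\hat L-L$. Also $\mathbb E\,d(C,\hat X)\le L+\hat L$. By Cauchy–Schwarz,
$$\hat L-L\le\sqrt{2(L+\hat L)F}\le\frac\gamma4(L+\hat L)+\frac{2F}\gamma .$$

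Claim 5 and $\alpha=\gamma^2/10^4$ give
$$(1-\gamma/4)\hat L\le(1+0.37\gamma)L+10J/\gamma .$$
Hence $\hat L\le(1+\gamma)L+14J/\gamma$. Finally,
$$\frac{14J}{\gamma}\le\frac{84\log(e/\epsilon)}{\gamma\alpha^2\epsilon}\,I_0\le\kappa I_0 .$$
Privacy was proved in Lemma 3. ∎

### F. Proofs of Theorems 2 and 3

Predictivity and $\epsilon$-DP are linear constraints on $Q$, so they define a compact convex set. Expected distortion is bilinear in $(P,Q)$. The minimax theorem therefore lets us choose $Q$ after $P$.

For Theorem 2, let $T$ attain $R(\mathcal P,D)$. For each $P\in\mathcal P$, apply Proposition 1 with $C$ the output of $T$. Here $\mathbb E\,d(X,C)\le nD$ and $I(X;C)\le nR(\mathcal P,D)$. Thus
$$\min_Q\max_{P\in\mathcal P}\mathbb E\,d(X,\hat X)=\max_{P\in\mathcal P}\min_Q\mathbb E\,d(X,\hat X)\le n\big[(1+\gamma)D+\kappa R(\mathcal P,D)\big].$$

For Theorem 3, let $m(x)$ be the minimum in its statement, attained at $c(x)$. For any $P$, take $C=c(X)$. Then
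$$I(X;C)=H(C)\le\mathbb E\log\frac1{\mu(C)} .$$
By Proposition 1, $\min_Q\mathbb E[d(X,\hat X)-m(X)]\le0$ for every $P$. The minimax theorem gives one $Q$ that works for all $P$, including point masses. ∎

### G. Proofs of Corollaries 1 and 2

The lower bounds in Corollary 1 restate Theorem 1. The one for $\epsilon^*$ is trivially satisfied by budgets $\epsilon\ge1$.

If $R(\mathcal P,D)\le(\gamma/\kappa)D$, Theorem 2 gives $D^*(\mathcal P,\epsilon)\le(1+2\gamma)D$. Taking the infimum over such $D$ proves the first upper bound. For the second, put $\epsilon=r'\log(e/r')$. Then $r'\le\epsilon\le1$, so $\epsilon/\log(e/\epsilon)\ge r'$. This is the condition $r\le\gamma/\kappa$.

For Corollary 2, enumerate all nonempty block codebooks $\mathcal C_j\subseteq\mathcal X^{k_j}$, for $j\ge1$. Let $\mu_{n,j}$ be uniform on concatenations of $\lfloor n/k_j\rfloor$ words of $\mathcal C_j$, padded to length $n$ with a fixed symbol. Apply Theorem 3 to $\mu_n=\sum_j2^{-j}\mu_{n,j}$.

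Fix a stationary ergodic source, $D\ge0$ and $\delta>0$. By the source coding theorem [20, Sec. 9.8], some $\mathcal C_j$ has rate at most $R_\infty(D)+\delta$ and expected per-record distortion at most $D+\delta$. Encoding block by block gives a sequence $c(X)$ with
$$\mathbb E\,d(X,c(X))\le n(D+\delta)+k_j,\qquad\log\frac1{\mu_n(c(X))}\le n(R_\infty(D)+\delta)+j\log2 .$$
Substitute these bounds in Theorem 3. Let $n\to\infty$ and then $\delta\to0$. ∎

## VI. Conclusion

At high privacy, the MI leakage of a source set determines the pure DP leakage of zero-delay publication under Hamming distortion. The budget needed is $R(D)/D$, up to a logarithmic factor and a small relative slack in distortion. This holds for arbitrarily dependent finite-alphabet records, with no loss that grows with the stream. Example 1 shows that the resulting tradeoff can be far from both the local tradeoff and the one with unlimited delay.

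The factor $\log(e/\epsilon)$ enters our proof only because dummy records must be rare, and whether it can be removed is open. Other open problems are a characterization for large $\epsilon$, the effect of a bounded delay, and efficient mechanisms for structured sources.
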